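# Fixed-Width Multi-word Compare and Swap in Constant Expected Amortized Steps against an Oblivious Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-word compare-and-swap ($k$-CAS) can be built from $k+1$ single-word CASes when nothing contends with it. Under contention, the known bounds grow with the number $n$ of threads. Even for $k=2$, the best is $O(\log\log n)$ expected amortized steps against an oblivious scheduler.

We remove the dependence on $n$. We give a randomized linearizable $k$-CAS from reads, writes and CAS that takes $O(k^3\log k)$ expected amortized steps against an oblivious scheduler, under any pattern of conflicts. If every call asks to change all of its targets, the bound is $O(k^2\log k)$. For such calls the algorithm can also be tuned to use $k+1+\varepsilon$ CASes and $O(\varepsilon^{-1}k^3\log k)$ steps per call, again amortized and in expectation. The application may adapt to all earlier responses, but it does not see the algorithm's internal state. Memory is taken from a zero-initialized pool and is not reclaimed.

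## 1 Introduction

Hardware compare-and-swap (CAS) acts on one word, while many concurrent data structures need to update several words at once. Multi-word compare-and-swap (MCAS) supplies this operation in software. The basic question about MCAS is how much is lost by not having it in hardware.

Without contention, very little is lost. Guerraoui, Kogan, Marathe and Zablotchi [10] perform an uncontended $k$-CAS with $k+1$ CASes, improving on the $3k+1$ of Harris et al. [11]. These counts do not cover contended calls. Many threads may help the call that holds a popular word, only to see it fail on another word, and then start again with the next holder.

The contended cost has been studied mostly for $k=2$ (DCAS). Giakkoupis, Jafari Giv and Woelfel [8] obtain $O(\log n)$ expected amortized steps for $n$ threads against an *oblivious* scheduler, which fixes the interleaving in advance. Bencivenga, Giakkoupis and Woelfel [4] improve this to $O(\log\log n)$. Both algorithms have the contenders agree on a roughly uniform member of their set, and this choice is the bottleneck.

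We show that, against the same scheduler, **for every fixed $k$ the expected amortized cost of $k$-CAS is constant**. The bound is $O(k^2\log k)$ steps when each new value differs from the corresponding expected value (Theorem 9), and $O(k^3\log k)$ for unrestricted calls (Theorem 12). In the first case, $O(\varepsilon^{-1}k^3\log k)$ steps suffice to bring the expected amortized number of CASes down to $k+1+\varepsilon$. The uncontended count of [10] thus nearly survives arbitrary contention.

The result applies to any deterministic algorithm written for a machine with fixed-width MCAS. A bound on its total work that holds for all schedules carries over to single-word CAS, up to a constant factor, in expectation against an oblivious scheduler.

Our contenders never agree on a candidate. Each one repeatedly tosses a biased coin and tries to lock its targets only when the coin allows it. Three observations make this efficient.

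First, the bias need not track the current contention. It can depend on the number of calls that have *ever* waited for the current values of the targets. This overestimate makes calls wait longer, but the calls that were counted pay for the wait, and the count disappears when the value changes.

Second, a coin of bias about $1/m$ can be tossed without learning $m$. Calls record themselves in a sketch in the style of Flajolet and Martin [6]. Reading off an estimate would require a search through $\log n$ levels. Tossing the coin requires only one random probe.

Third, an attempt can be made undetectable until it takes effect. If a call stays idle through a quiet interval, an attempt in that interval would therefore have succeeded, however the application behaves. This lets us charge idle time to successful calls.

The guarantees have limits. An individual call may wait for a number of steps linear in $n$. Linearizability holds under every schedule, but progress is claimed only against an oblivious one. We count steps and do not model cache contention. We do not reclaim memory, and the constants are not optimized.

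Section 2 gives the model. Sections 3 and 4 present and analyze the algorithm for calls that change all their targets, and Section 5 lifts that restriction. Section 6 discusses memory, Section 7 reviews related work, and Section 8 concludes. The linearizability proofs are in the Appendix.

## 2 System Model

### 2.1 Memory and Operations

There are $n$ asynchronous threads that communicate by atomic read, write and CAS. A word holds a value, an integer, or a pointer with a constant number of tag bits. Each thread allocates from its own unbounded pool of zero-initialized memory. A *step* is a memory access, an invocation, a response, or an idle step. Local computation and coin tosses are free. Idle steps are counted.

We implement an array with two operations, `read` and `MCAS`. An `MCAS` call names $k\ge2$ distinct *targets* $a_i$, with expected values $\mathit{old}_i$ and new values $\mathit{new}_i$. If every target holds its expected value, the call writes the new values and returns true. Otherwise it returns false. A target is *changed* if $\mathit{old}_i\neq\mathit{new}_i$, and *compare-only* otherwise. Narrower calls can be filled up with thread-private targets. The safety condition is linearizability [13].

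### 2.2 Scheduler and Client

An *oblivious schedule* is a sequence of thread names fixed in advance. Its $t$-th element takes a step at time $t$. A crashed thread simply stops appearing.

When the scheduled thread has no pending operation, a *client* decides whether it invokes one, and with which arguments. The client sees all earlier invocations and responses of all threads, with their times. It does not see the implementation's coins or memory. By conditioning on its own coins, we may take it to be deterministic.

The *expected amortized cost* is at most $C$ if, for every finite oblivious schedule and every client, the expected total cost of all `MCAS` calls is at most $C$ times the expected number of `MCAS` calls invoked. Pending calls are included.

We index coins by time: the step at time $t$ uses its own independent supply. We can then change the coins of one step while keeping all the others fixed.

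## 3 MCAS with Sampled Attempts

In Sections 3 and 4, all targets are changed targets.

### 3.1 High-level Description

Each value of a word is stored in a *version*, which also carries a sketch. A call proceeds in *rounds*. In each round it looks at its targets, and it returns false if a value is wrong or a version has been replaced. In its first round, and occasionally afterwards, it *marks* the sketches of these versions. It then makes a random *draw*, which is less likely to pass when the sketches are fuller.

If the draw passes, the round *launches an attempt*. The attempt installs a descriptor in each target and takes effect with one more CAS. Descriptors stay in place afterwards, as in [10]. An attempt cancels any unfinished attempt that is in its way, as in the transactional memory of Herlihy et al. [12].

### 3.2 Technical Details

**Structures and Terminology.** The parameters are
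$$J=\lceil\log_2 n\rceil,\qquad A=16\ln(10^5k),\qquad K\ge 24A,\qquad \rho=\frac1{200Kk}.$$

*Listing 1: Data structures.*
```
struct Version { value; bit[0..J][0..1]; }  // separate words, initially 0
struct Attempt { status; }                  // ACTIVE, SUCCESSFUL or FAILED
struct Entry   { Attempt* owner; Version* old; Version* new; }
Entry* cell[a];                             // one per implemented word
```

Only cells, statuses and bits are mutable. If `cell[a]` holds entry $x$, the *current version* of $a$ is `x.new` when the owner of $x$ is successful, and `x.old` otherwise. Initially, each cell holds an entry with a failed owner, whose `old` field is the initial version. An attempt is *finalized* once it is successful or failed.

Level $j$ of a version is *full* if both of its bits are 1. Levels above $J$ are never full.

**Algorithm.** Listing 2 gives the two sketch procedures and Listing 3 gives the operations.

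*Listing 2: Marking and drawing.*
```
mark(v):
  pick each pair (j,b), 0 <= j <= J, b in {0,1}, with probability 2^(-j-3),
    and pick BLANK with the remaining probability (more than 1/2)
  unless the outcome is BLANK: v.bit[j][b] = 1

draw(v[1..k]):                     // all coins are tossed at the first step
  the gate is open with probability 1/K, and closed otherwise
  pick L >= 0 with probability 2^(-L-1)
  independently for each i, pick probe[i]:
    level j with probability 2^(j-L) for 0 <= j < L,
    STOP with probability 2^(-L)
  for each i with probe[i] in 0..J: read both bits of that level of v[i]
  target i blocks if probe[i] == STOP or both of its bits were read as 1
  return (the gate is open and no target blocks)
```

*Listing 3: The main algorithm. The operator `and` short-circuits.*
```
version(x): return x.owner.status == SUCCESSFUL ? x.new : x.old
look(a):    x = cell[a]; return <x, version(x)>
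read(a):    <x, u> = look(a); return u.value

MCAS(a[1..k], old[1..k], new[1..k]):
  for round = 1, 2, ...:
    for i = 1..k:
      <x[i], u> = look(a[i])
      if round == 1: v[i] = u
      if u != v[i] or u.value != old[i]: return false
    for i = 1..k:
      if round == 1 or coin(rho): mark(v[i])
    if draw(v) and attempt(): return true

attempt():
  alpha = fresh Attempt(ACTIVE); ok = true
  for i = 1..k:
    if ok and x[i].owner.status == ACTIVE:
      CAS(x[i].owner.status, ACTIVE, FAILED)                    // cancel
    y = fresh Entry(alpha, v[i], fresh Version(new[i]))
    ok = ok and version(x[i]) == v[i]
            and CAS(cell[a[i]], x[i], y)                        // install
  return CAS(alpha.status, ACTIVE, ok ? SUCCESSFUL : FAILED) and ok
```

**Padding.** A round is laid out as a fixed sequence of $\Theta(k)$ one-step *slots*, one for each memory access it might make. A skipped access becomes an idle step. In particular, a round that does not launch idles through all the slots of `attempt`. Only a return from `MCAS` cuts a round short.

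The Appendix proves the following lemma.

**Lemma 1.** *Every execution is linearizable and has these properties.*

1. *An entry leaves its cell only after its owner is finalized, and it never returns. An install preserves the current version, which is the `old` field of the installed entry.*
2. *Current versions change only when an attempt succeeds. Its versions $v_i$ are then current, and they are replaced by fresh ones.*
3. *If `look(a)` returns $\langle x,v\rangle$, then at some moment during the look, $x$ is in `cell[a]` and $v$ is current.*

## 4 Amortized Complexity

Fix a finite oblivious schedule and a client. Let $N$, $I$ and $M$ be the expected numbers of `MCAS` calls, draws and marks, with blank marks included. All three are finite. Our goal is to show that $I=O(KkN)$.

### 4.1 The Sketches

For a version $v$ at a given time, define
$$S(v)=1+\sum_{j\text{ full}}2^j,\qquad Z(v)=2^{\min\{j\,:\,j\text{ is not full}\}}.$$
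Both are nondecreasing in time. The algorithm computes neither.

**Lemma 2.** *Fix $k$ sketches, and let $S=\sum_iS(v_i)$ and $Z=\sum_iZ(v_i)$. The probability that no probe is STOP or a full level lies between $1/(8S)$ and $1/Z$.*

*Proof.* Given $L$, probe $i$ is STOP or a full level with probability
$$2^{-L}\Big(1+\sum_{j<L,\ j\text{ full in }v_i}2^j\Big).$$
This is at least $\min\{1,Z(v_i)2^{-L}\}$ and at most $S(v_i)2^{-L}$. The probability in the lemma is therefore at most
$$\sum_{L\ge0}2^{-L-1}e^{-Z2^{-L}}\le\int_0^1e^{-Zu}\,du\le 1/Z .$$
For the lower bound, $2^L\ge2S$ holds with probability at least $1/(4S)$. Given such an $L$, a union bound shows that all probes pass with probability at least $1/2$. ∎

The number of marks that a version receives depends on the sketch itself, so estimates for a fixed number of marks are not enough. The next two lemmas handle this dependence. The first explains why a level has two bits: a half-filled level has no influence on the execution.

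**Lemma 3.** *At the end of the execution, $\mathbb E\sum_vS(v)\le3M$, where the sum is over the versions that have been marked.*

*Proof.* Call a full level $j$ *early* if it became full at the $m$-th mark of its version with $m\le2^j$. Suppose a version receives $\tau\geq1$ marks in total. Its other full levels have $2^j<\tau$, so together with the term 1 they contribute at most $2\tau$. This accounts for $2M$.

For times $s<t$, let $F(s,t,m)$ be the event that steps $s$ and $t$ mark the same version and that step $t$ is its $m$-th mark. Let $E(s,t,m,j,b)$ be the sub-event in which the two outcomes are $(j,b)$ and $(j,1-b)$, and bit $(j,1-b)$ of that version is 0 before time $t$. Every early level gives such an event with $2^j\ge m$.

Take coins for which $E(s,t,m,j,b)$ holds, and change the outcome at time $s$ to BLANK. Bit $(j,b)$ is used only in conjunction with bit $(j,1-b)$, which is 0 before $t$. By padding, the execution before $t$ is unchanged except for bit $(j,b)$ and local copies of it. Hence $F(s,t,m)$ still holds, whatever the outcome at $t$. Since BLANK has probability at least $1/2$,
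$$\Pr[E(s,t,m,j,b)]\le2\cdot4^{-j-3}\Pr[F(s,t,m)].$$
Multiplying by $2^j$ and summing over $b$ and over $j$ with $2^j\ge m$ gives at most $\Pr[F(s,t,m)]/(8m)$. An $m$-th mark has $m-1$ predecessors $s$. Early levels therefore contribute at most $M/8$. ∎

The *crowd* of a round on its version $v_i$ is the set of calls that are pending, and have already marked $v_i$, when the round reads `cell[a[i]]`. Let $X$ be the expected total size of the crowds of all launching rounds.

**Lemma 4.** $X\le (A/K)\,I+M$.

*Proof.* Consider a slot in which a round may mark $v$. Let $m$ be the number of earlier marks of $v$. Define the *excess* of the slot as
$$\Big(\frac{\min\{n,m\}}{Z(v)}-A\Big)^+,$$
evaluated just before the slot. If levels $0,\dots,J$ are all full, the excess is 0. In every case it is at most the sum of $(m/2^j-A)^+$ over the non-full levels $j\le J$.

We first bound the excess of the slots that do mark. Number the versions in the order of their first marks. Fix one number, and let $\tau$ be the total number of marks of that version, or 0 if there is no such version.

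Given the past, each mark sets a given bit of level $j$ with probability $2^{-j-3}$. So, for $y=m/2^j\ge1$,
$$\Pr[\tau\ge m\text{ and level }j\text{ is not full after }m\text{ marks}]\le2e^{-(y-1)/8}\Pr[\tau\ge2^j].$$
Terms with $y<1$ contribute nothing, and $(y-A)^+\le6e^{(y-A)/16}$. The expected total excess of this version's marks is thus at most
$$12e^{1/8}e^{-A/16}\sum_j\Pr[\tau\ge2^j]\sum_{m\ge1}e^{-m/(16\cdot2^j)}\;\le\;500\,e^{-A/16}\,\mathbb E\tau\;=\;\frac{\mathbb E\tau}{200k}.$$
Here we used that the inner sum is at most $16\cdot2^j$ and that $\sum_j2^j\Pr[\tau\ge2^j]\le2\,\mathbb E\tau$.

Given the past, each slot marks with probability at least $\rho$. The expected total excess of all slots is therefore at most $M/(200k\rho)=KM$.

Now consider a round that is about to draw. Let $m_i$ and $Z_i$ be the values of $m$ and $Z(v_i)$ at its marking slots. Its $i$-th crowd has size at most $\min\{n,m_i\}$. Bits are never cleared, so by Lemma 2 the round launches with probability at most $1/(K\sum_iZ_i)$. Its expected contribution to $X$ is at most
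$$\frac{\sum_i\min\{n,m_i\}}{K\sum_iZ_i}\le\frac1K\max_i\frac{\min\{n,m_i\}}{Z_i}\le\frac{A+\text{the excess of its }k\text{ slots}}K .$$
Summing over all draws proves the lemma. ∎

### 4.2 Calm Draws

**Definition 5 (Calm draw).** A draw of a call $op$ is *calm* if its gate is closed, $op$ also reaches the draw of its next round, and for every $i$:

1. the looks at $a_i$ in these two rounds return the same result; and
2. no launching round of another call reads `cell[a[i]]` between $op$'s two reads of that cell and obtains version $v_i$.

Let $B$ be the expected number of draws that have a closed gate and are not calm.

**Lemma 6.** $B\le5kN+3X$.

*Proof.* The last draws of calls contribute at most $N$. For the other draws, fix a call $op$ and an index $i$. Let $q$ be the number of launching rounds whose crowd on $v_i$ contains $op$. We count the rounds of $op$ that are followed by another draw and violate a condition at $i$. The first round contributes at most 1. From its second round on, $op$ has marked $v_i$.

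A launching round that violates condition 2 then has $op$ in its crowd. Its read lies between only one pair of consecutive reads by $op$. This gives at most $q$ violations.

If condition 1 fails, the two looks return $v_i$ with different entries. By Lemma 1, the second entry was installed between the looks' moments, while $v_i$ was current, by a launching round whose version is $v_i$. Different violations give different entries.

If that round read the cell no earlier than $op$'s second-round read, it has $op$ in its crowd. Among the rounds that read the cell before that time, at most one can install after it, because entries never return. This gives at most $q+1$ violations.

Summing $2+2q$ over calls and indices gives $B\le N+2kN+2X$. The slack in the statement is used in Section 5. ∎

Suppose a draw starts at time $t$, and fix all coins other than those of this draw. All choices with a closed gate give the same execution, apart from which bits the draw reads and then ignores. We call it the *reference execution* $R$.

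**Lemma 7.** *Suppose the draw is calm in $R$. Let $t^*$ be the time of the slot reserved for the attempt's CAS on its own active status. Let $P$ be the execution for any choice of the draw's coins that launches. Then the attempt succeeds in $P$, and all sketches at time $t^*$ are the same in $P$ and $R$.*

*Proof.* Let $p$ be the drawing thread and $\alpha$ its attempt. Let $\langle x_i,v_i\rangle$ be the results of its looks, $\beta_i$ the owner of $x_i$, and $y_i$ the entry that $p$ prepares for $a_i$. By calmness and Lemma 1, throughout $[t,t^*]$ in $R$, the cell of $a_i$ holds $x_i$ and $v_i$ is current.

We show by induction on time that, before $t^*$, every thread is at the same slot in $P$ and $R$, the client has seen the same history, and the states differ only as follows.

- **(D1)** The local state of $p$ and the records it allocates may differ. In $P$, $\alpha$ is active.
- **(D2)** The cell of $a_i$ may hold $y_i$ in $P$. A thread that has read it then works with $y_i$ in place of $x_i$.
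- **(D3)** The status of $\beta_i$, or a local copy of it, may be failed in $P$ and active in $R$.

Consider a step of $p$. A cancel creates at most a difference (D3). The test `version(x[i]) == v[i]` passes, since the same attempts are successful in both executions. The install finds $x_i$ and creates a difference (D2).

For the other threads there are four cases.

**Case 1: looks, marks, draws and responses.** In $P$, `version` returns $v_i$ on $y_i$, because $\alpha$ is active. In $R$ it returns $v_i$ on $x_i$. Difference (D3) does not affect `version`. Threads thus obtain the same versions. They use the same coins, so their marks, draws and responses agree.

**Case 2: attempts that use $y_i$.** Suppose a round read $y_i$ in $P$ and launches before $t^*$. In $R$ it read the same cell after $t$, obtained $v_i$, and launches. This contradicts condition 2. Hence nobody cancels $\alpha$, and no install expects $y_i$.

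**Case 3: other installs.** No install expects $x_i$, since it would succeed in $R$. Installs on the cells of $a_1,\dots,a_k$ therefore fail in both executions. Installs on other cells agree.

**Case 4: CASes on a status.** These agree unless (D3) applies. A CAS that makes $\beta_i$ failed in $R$ removes that difference. It may fail or be skipped in $P$, but its caller continues in the same way. No CAS makes $\beta_i$ successful in $R$, since that would replace $v_i$.

This completes the induction. At time $t^*$, `ok` is true and $\alpha$ is active, so $\alpha$ succeeds. None of the differences concerns a sketch. ∎

**Lemma 8.** *The expected number of calm draws is at most $8K(3M+kN)$.*

*Proof.* If a draw starts at time $t$ and leads to a successful attempt, let $G_t=\sum_iS(v_i)$, evaluated at time $t^*$. Otherwise let $G_t=0$. A version is replaced at most once, and it has been marked by then. Lemma 3 gives $\mathbb E\sum_tG_t\le3M$.

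Fix all coins other than those of a draw at time $t$, and suppose this draw is calm in $R$. Let $S^*$ be $\sum_iS(v_i)$ at time $t^*$ in $R$. This number does not depend on the draw's coins.

By Lemma 2, with probability at least $1/(8KS^*)$, the gate is open and no probe is STOP or a level that is full in $R$ at time $t^*$. The draw writes nothing, and it reads its bits before $t^*$. So in this event the round launches, and Lemma 7 gives $G_t=S^*$.

The conditional expectation of $G_t$ is therefore at least $1/(8K)$. Hence
$$\Pr[\text{a calm draw starts at }t]\le8K\,\mathbb E G_t .$$
Summing over $t$ gives the bound $24KM$. The additional term is used in Section 5. ∎

### 4.3 The Bound

**Theorem 9.** *Suppose all targets are changed targets, and let $K\ge24A$. The algorithm is linearizable, and a read takes $O(1)$ steps and writes nothing. Against an oblivious scheduler, in the model of Section 2:*

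1. *`MCAS` takes $O(Kk^2)$ expected amortized steps;*
2. *`MCAS` uses at most $k+1+O(k\log k/K)$ expected amortized CASes;*
3. *with probability 1, if infinitely many steps are taken inside `MCAS` calls, then infinitely many of them return.*

*In particular, $K=24A$ gives $O(k^2\log k)$ steps. For $0<\varepsilon\le1$, a suitable $K=\Theta(\varepsilon^{-1}k\log k)$ gives $k+1+\varepsilon$ CASes and $O(\varepsilon^{-1}k^3\log k)$ steps.*

*Proof.* Linearizability is Lemma 1, and the claim about reads is immediate.

**Steps.** A call makes at most $k$ marks in its first round, and each later round follows a draw. Hence
$$M\le kN+\rho kI=kN+\frac I{200K}.$$
The expected number of draws with a closed gate is $(1-1/K)I\ge I/2$. By Lemmas 4, 6 and 8,
$$\begin{aligned}
I/2&\le8K(3M+kN)+5kN+3(A/K)I+3M\\
&\le25KM+9KkN+I/8\\
&\le34KkN+I/4 .
\end{aligned}$$
So $I\le136KkN$. The expected number of rounds is at most $I+N$, and each takes $O(k)$ steps.

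**CASes.** Substituting the bound on $I$ gives $M\le2kN$ and $B=O(AkN)$. Let $U$ be the expected number of attempts that are failed or unfinished at the end.

By Lemma 7, the draw of such an attempt is not calm in its reference execution. Fix the other coins so that this is the case. The draw then launches with probability at most $1/(Kk)$, by Lemma 2. With probability at least $1/2$, its gate is closed and it is counted in $B$. Thus
$$U\le\frac{2B}{Kk}=O(AN/K).$$

An unsuccessful attempt performs at most $2k+1$ CASes. A successful one performs $k+1$, plus its cancels. Each of those cancels is followed by the removal of an entry of a failed attempt, and a failed attempt has at most $k$ entries. The expected total is at most $(k+1)N+(3k+1)U$.

**Progress.** Take an infinite schedule, and stop the client from invoking `MCAS` after $N_0$ calls. By part 1 and monotone convergence, the total number of steps inside those calls is finite with probability 1. This holds for every $N_0$. So, with probability 1, infinitely many steps require infinitely many calls, and at most $n$ calls are pending at any time. ∎

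**Remark (fast path).** An uncontended call can be made to finish in $O(k)$ steps. Give each version a flag, which a call sets before its first mark. Add a preliminary round that performs the looks and value checks, then reads the flags, and launches if all are clear. Such a launching round has empty crowds, so it adds nothing to $X$, and the proofs of parts 1 and 3 still apply. The fast path is available on versions for which no call has waited.

## 5 MCAS with Compare-only Targets

Many calls that only compare a popular word may all be entitled to succeed, so they should not lock it in turn. We let an attempt lock its changed targets, *seal* itself, and then validate the others, as in Fraser's transactional memory [7]. Any thread can finish the validation of a sealed attempt.

This endangers Lemma 7. A sealed attempt $\alpha$ may cause another attempt to be rejected. The client could notice the rejection and react before $\alpha$ is validated. We prevent this by recording in each rejection the attempt that caused it. A thread settles that attempt before it acts on the rejection.

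**Modifications.** A status now moves from `ACTIVE` to `FAILED` or `SEALED`. From `SEALED` it moves to `SUCCESSFUL` or `REJECTED(g)`, where `g` is an attempt or null. An attempt is finalized if it is failed, successful or rejected. Let `sealed(s)` be 0 for `ACTIVE` and `FAILED`, and 1 otherwise.

Entries get an immutable field `count`, which is 0 in the initial entries. The *stamp* of a word whose cell holds $x$ is `x.count + sealed(x.owner.status)`. A look also returns a stamp, which `MCAS` keeps in `c[i]`.

*Listing 4: Procedures for unrestricted calls.*
```
settle(f):
  if f == null or f.status != SEALED: return
  verdict = SUCCESSFUL
  for <a, c> in f.checks:
    y = cell[a]; s = y.owner.status
    if verdict == SUCCESSFUL and y.count + sealed(s) != c:
      verdict = REJECTED(s == SEALED ? y.owner : null)
  CAS(f.status, SEALED, verdict)

resolve(f):
  settle(f); s = f.status
  if s == REJECTED(g): settle(g)
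  return s == SUCCESSFUL

look(a):
  x = cell[a]
  if sealed(x.owner.status) == 0: return <x, x.old, x.count>
  return <x, resolve(x.owner) ? x.new : x.old, x.count + 1>

attempt():
  alpha = fresh Attempt(ACTIVE); ok = true
  alpha.checks = the pairs <a[i], c[i]> of the compare-only targets
  for each changed target i:
    if ok and x[i].owner.status == ACTIVE:
      CAS(x[i].owner.status, ACTIVE, FAILED)
    y = fresh Entry(alpha, v[i], fresh Version(new[i]), count = c[i])
    ok = ok and x[i].count + sealed(x[i].owner.status) == c[i]
            and CAS(cell[a[i]], x[i], y)
  return CAS(alpha.status, ACTIVE, ok ? SEALED : FAILED)
         and ok and resolve(alpha)
```

There is no recursion. Each procedure is padded to a fixed length of $\Theta(k)$ slots, even when it returns early. The CAS of `settle` occupies its last slot. A round now has $\Theta(k^2)$ slots.

A call still marks all $k$ of its versions, but its draw treats the sketches of compare-only targets as empty. In the analysis, these targets contribute $S=Z=1$ and have no crowd. Condition 2 of Definition 5 now refers only to launching rounds for which $a_i$ is a changed target. A round's "read of a cell" means the read in the first line of its look at that target.

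Extend the execution, if necessary, until every sealed attempt is finalized. The *current version* of a word with entry $x$ is now `x.new` if the owner has already been sealed and ends up successful. Otherwise it is `x.old`.

**Lemma 10.** *Lemma 1 holds for the modified algorithm, where a successful attempt replaces the versions of its changed targets at its sealing step. Stamps never decrease. The entry, version and stamp returned by a look all hold at one moment during the look.*

The proof is in the Appendix.

**Lemma 11.** *Lemma 7 holds for the modified algorithm: the attempt is sealed at $t^*$, and it is successful before its round ends.*

*Proof.* We keep the notation of Lemma 7, with $y_i$ defined only for changed targets. In $R$, from time $t$ to the end of the round, every target $a_i$ has entry $x_i$ and stamp $c_i$. Either $\beta_i$ stays unsealed, or $p$'s look has already finalized both $\beta_i$ and any attempt named in its status. Therefore:

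$(\ast)$ During this period of $R$, $\beta_i$ is never in state `SEALED`, and a look that reads $x_i$ writes nothing.

We run the induction until the first time $t^\circ$ at which some thread in $P$ performs the CAS of `settle(alpha)`, or until the round ends if there is no such time. Call a thread *diverted* once, in $P$, it finds $\alpha$ sealed in `look` or reads `REJECTED(alpha)` in `resolve`.

In (D1), $\alpha$ is now active until $t^*$ and in state `SEALED` from then until $t^\circ$. We allow two more differences.

- **(D4)** A status, or the variable `verdict`, may be `REJECTED(alpha)` in $P$ while it is successful or rejected in $R$.
- **(D5)** The local state of a diverted thread may differ.

Until it is sealed, $\alpha$ is handled as in Lemma 7. In particular, $y_i$ shows version $v_i$ and stamp $c_i$, and by $(\ast)$ the corresponding look in $R$ has no side effects. A validation that fails at this word names null in both executions. An attempt for which $a_i$ is compare-only uses just the stamp. Also, $\beta_i$ cannot seal in $R$, since that would raise the stamp. Three new cases remain.

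**Case 1: a validation reads $y_i$ and finds $\alpha$ sealed.** It computes stamp $c_i+1$ in $P$. Its expected stamp came from a completed look, which returned the same stamp in $R$, so the expected stamp is at most $c_i$. The verdict in $P$ becomes `REJECTED(alpha)`, unless it is already a rejection. The final CAS occurs at the same time in both executions, and it succeeds in both or in neither. Only (D4) arises.

**Case 2: a thread reads a status subject to (D4).** That attempt is sealed and finalized in both executions. Only `resolve` distinguishes among such statuses, and there the thread becomes diverted.

**Case 3: a diverted thread takes a step.** In $P$ it runs `settle(alpha)` next. So, before $t^\circ$, it writes nothing and does not leave its current `look` or `resolve`. It writes nothing in $R$ before $t^\circ$ either. If it was diverted in `look`, this follows from $(\ast)$. If it was diverted in `resolve`, its only possible remaining write is in the last slot of the second `settle`. That is the slot in which it would perform the CAS on $\alpha$ in $P$.

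The induction thus goes through. Thread $p$ seals $\alpha$ and calls `settle(alpha)`, so $t^\circ$ exists and lies within the round. None of the differences affects the stamp of a compare-only target of $\alpha$. The thread that acts at $t^\circ$ has therefore read stamp $c_i$ at each of them, and it makes $\alpha$ successful. ∎

**Theorem 12.** *For unrestricted $k$-CAS calls, the modified algorithm with $K=24A$ is linearizable, and a read takes $O(k)$ steps in the worst case. Against an oblivious scheduler, in the model of Section 2, `MCAS` takes $O(k^3\log k)$ expected amortized steps and has the progress property of Theorem 9.*

*Proof.* Lemma 10 gives linearizability. Lemmas 2–4 use only the sketch procedures and padding, so their proofs apply with the conventions above.

In Lemma 6, condition 1 can now also fail because the same entry is seen first unsealed and then sealed. Each entry therefore causes at most two violations, and the entry seen in the call's second round causes at most one. The count for one call and one index becomes
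$$1+q+1+2(q+1)=4+3q.$$
Hence $B\le N+4kN+3X\le5kN+3X$.

In Lemma 8, we use Lemma 11 in place of Lemma 7. Compare-only targets add at most $k$ to $G_t$ for each successful call. So $\mathbb E\sum_tG_t\le3M+kN$, and the stated bound holds.

The calculation in Theorem 9 again gives $I\le136KkN$, and a round takes $O(k^2)$ steps. Progress follows as before. ∎

## 6 Memory Management

An attempt allocates $O(k\log n)$ words and initializes $O(k)$ of them. The rest are sketch bits, which start at zero. A draw launches with probability at most $1/(Kk)$, so the expected number of attempts is at most $136N$. Beyond the initial versions, the expected allocation is thus $O(k\log n)$ words per call.

Our bounds do not include clearing or recycling this memory. A reclamation scheme would need its own analysis, because it must not reveal pending attempts through the timing of responses.

## 7 Related Work

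**Non-blocking MCAS.** Table 1 lists the closest bounds. Guerraoui et al. [10] pair their algorithm with a worst-case lower bound of $k$ CASed locations for disjoint-access-parallel implementations. Attiya and Dagan [2] and Afek et al. [1] limit the distance over which conflicts propagate. Unno et al. [15] regulate helping with exponential backoff and evaluate the result experimentally. To our knowledge, no earlier construction has an amortized step bound that depends on $k$ alone, even for $k=2$.

*Table 1: Bounds for multi-word operations. Here $\kappa$ bounds the contention on a lock and $T$ is the length of the critical section. The last five rows assume an oblivious scheduler.*

| | Width | Cost | Measure |
|---|---|---|---|
| Harris et al. [11] | $k$ | $3k+1$ CASes | uncontended |
| Guerraoui et al. [10] | $k$ | $k+1$ CASes | uncontended |
| Ben-David and Blelloch [3] | $k$ locks | $O(\kappa^3k^3T)$ steps | expected, per call |
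| Giakkoupis et al. [8] | 2 | $O(\log n)$ steps | expected amortized |
| Bencivenga et al. [4] | 2 | $O(\log\log n)$ steps | expected amortized |
| **Theorem 9** (all targets changed) | $k$ | $O(k^2\log k)$ steps | expected amortized |
| **Theorem 12** | $k$ | $O(k^3\log k)$ steps | expected amortized |

**General techniques.** Our entries and cancellations are essentially the locators and aborts of Herlihy et al. [12], and the sampling rule can be viewed as a contention manager for them. Randomized contention managers have also been analyzed for makespan [14].

Geometrically distributed marks come from probabilistic counting [6]. Giakkoupis and Woelfel [9] use one geometric write and one probe to thin out the contenders for a test-and-set.

Ben-David and Blelloch [3] use fixed delays to neutralize timing effects, and they separate an oblivious scheduler from an adaptive application. Their application sees the full execution, and their guarantee holds for each call. Ours is weaker in both respects, but it does not depend on contention. Bender et al. [5] study the latency that hardware contention causes for single-word primitives, a cost that step complexity does not capture.

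## 8 Conclusion

Against an oblivious scheduler, and with memory that need not be reclaimed, a hardware MCAS of fixed width saves at most a constant factor in expected amortized steps over single-word CAS. When all targets are changed, $k+1+\varepsilon$ CASes per call suffice on average under any contention. It remains open whether the step bound can be reduced to $O(k)$, and whether constant overhead is compatible with bounded memory.

## A Appendix

### A.1 Proof of Lemma 1

**Invariants.** Before it replaces entry $x$, a thread either finds the owner finalized or performs a cancel. In both cases the owner is finalized when `version(x)` is tested. If the test and the install succeed, then $v_i$ is current just before the install.

Only the installing thread can make its attempt successful, and it has not yet done so. Hence $v_i$ is also current just after the install. Installed entries are fresh, so an entry never returns. This proves part 1.

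An attempt becomes successful only after all its installs have succeeded, and only if it is still active. By part 1, all its entries are then in their cells, so its versions $v_i$ are current. The CAS replaces them simultaneously by fresh versions. No other step changes a current version. This proves part 2.

For part 3, suppose the look does not read a successful status. Then the moment of its cell read has the required property. Otherwise, take the later of the cell read and the owner's success. By part 1, the entry is in the cell at that moment.

**Linearization.** Define the value of a word as the value of its current version.

- A read is linearized at the moment given by part 3.
- A call with a successful attempt is linearized when that attempt succeeds. Its versions are current and carry its expected values. It makes no further attempt.
- A call that fails in its first round is linearized at the moment of the look that found a wrong value.
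- A call that fails later saw $v_i$, with value $\mathit{old}_i$, and then saw another version of $a_i$. So $v_i$ was replaced during the call. Its immediate successor has a different value, because $a_i$ was a changed target of the replacing call. The failure is linearized just after that replacement.

All other pending calls are dropped. Each chosen point lies within its operation, and each response agrees with the specification. ∎

### A.2 Proof of Lemma 10

**Invariants.** Consider a successful install that replaces $x$. If the preceding look found the owner sealed, then `resolve` finalized the owner and the look returned its final version. If the look found it unsealed, then the cancel and the stamp test show that it has failed, and the look returned `x.old`.

In both cases the owner is finalized, and the install preserves the current version and the stamp. It follows that all entries of an attempt are in their cells from its sealing until its finalization.

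The sealing step raises the stamps of the attempt's changed targets by one. If the attempt ends up successful, this step also replaces their versions. No other step changes a stamp or a current version.

Suppose a thread reads a cell and then the status of the entry's owner. If that status is unsealed, choose the moment of the cell read. Otherwise, choose the later of the cell read and the sealing step. At the chosen moment the entry is in the cell, and the word has the computed stamp. For a look, the returned version is also current at that moment, because `resolve` reports the final outcome.

**Linearization.** Let $\alpha$ be a successful attempt. The thread that wrote its verdict first saw it sealed, and then found stamp $c_i$ at each compare-only target. That target had stamp $c_i$ at the moment of the call's look, before the sealing, and again at a moment after the sealing.

Stamps never decrease, and every change of version raises the stamp. So $v_i$ is current at the sealing step. The changed targets hold $\alpha$'s entries at that step, so their versions are current as well. We linearize the call there. Its own `resolve` reports the success, so it makes no further attempt.

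Reads and failed calls are linearized as in Section A.1. That argument still applies, because versions are replaced only at changed targets. Finally, linearizability is preserved under taking prefixes, so it holds for the execution before it was extended. ∎
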